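\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Multivariate Koenker Distributions and the Critical Tail Index for Geometric Expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Geometric expectiles are compared with geometric value-at-risk for integrable distributions on $\R^d$, $d\ge2$, that are not concentrated on a line.
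Up to location and scale, exactly one such distribution is shown to make the two risk measures equal at every index.
It is a normal variance mixture with tail index
$\gamma_d=\frac14\big(3d+5-\sqrt{(d-1)(9d+7)}\big)$, which equals $3/2$ in the plane and decreases to $4/3$.
A matching lower bound is proved without symmetry or regular variation: if the tail of the norm is $o(t^{-\gamma_d})$, then value-at-risk is strictly more conservative at some indices of norm arbitrarily close to one.
With a tail of exact order $t^{-\gamma_d}$, expectiles can be strictly more conservative at every non-zero index.
\end{abstract}

\section{Introduction}
An insurer who replaces value-at-risk (VaR) by the expectile of \cite{NP87} at the same confidence level needs to know whether the required capital will rise or fall.
For a single risk the answer depends on the tail.
\cite{BKMR14} show that, for Pareto-like tails, high expectiles lie below the corresponding quantiles if the tail index exceeds two and above them if it is less than two.
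The boundary case contains a distinguished model: \cite{Koe93} found that quantiles and expectiles agree at all levels for the Student $t$ distribution with two degrees of freedom.
See \cite{Zou14} for a univariate generalization.

For several dependent risks, \cite{Cha96} defines geometric quantiles, or geometric VaR, and \cite{HHM18} define geometric expectiles.
Both are vectors indexed by a point of the open unit ball, so they can be compared index by index.
\citet[Section~5.3]{HHM18} carry out this comparison numerically for a bivariate normal vector, and their conclusion suggests that geometric VaR is the more conservative of the two.
Our aim is to find out how far such a statement can be extended.

Much has been learned about each measure separately.
Extreme geometric quantiles are studied by \cite{GS15} under regular variation, by \cite{GS17} under moment conditions and by \cite{SKV26} without moment conditions.
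\cite{KP22} embed both measures in the family of spatial $\rho$-quantiles and treat their existence, uniqueness and extreme behaviour.
To our knowledge, neither a multivariate counterpart of Koenker's distribution nor the tail index at which the comparison can be reversed has been identified.

We determine both in every dimension $d\ge2$, for integrable random vectors $X$ that are not concentrated on a line.
The answer involves the number
\begin{equation}\label{eq:gamma}
\gamma_d=\frac{3d+5-\sqrt{(d-1)(9d+7)}}{4}.
\end{equation}
Here $\gamma_1=2$, $\gamma_2=3/2$, $\gamma_3=(7-\sqrt{17})/2\approx1.438$, and $\gamma_d\downarrow4/3$.
Up to location and scale there is exactly one distribution whose geometric expectiles and geometric VaR agree at all indices (Theorems~\ref{thm:exist} and~\ref{thm:unique}).
It satisfies $\Prob[|X|>t]\sim Ct^{-\gamma_d}$, so it is not the multivariate $t_2$ distribution.
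If $\Prob[|X|>t]=o(t^{-\gamma_d})$, geometric VaR is strictly more conservative along some sequence of indices approaching the unit sphere (Theorem~\ref{thm:lower}).
This is best possible, since with a tail of exact order $t^{-\gamma_d}$ the expectile can be strictly more conservative at every non-zero index (Theorem~\ref{thm:reverse}).

The main difficulty is existence.
Equating the two measures gives a differential equation for $x\mapsto\E|x-X|$.
On the line, convexity of its solution is enough to produce a distribution.
In $\R^d$ the distribution is recovered from this function by an operator of order $d+1$, which is non-local for even $d$, see \cite{Kon22}, and one has to show that the result is non-negative.
We do so by continuing the solution to the complex plane.

Section~\ref{sec:uni} recalls the univariate calculation, and Section~\ref{sec:geo} derives the equations for the two geometric measures.
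Section~\ref{sec:koenker} constructs the multivariate Koenker distribution and proves its uniqueness.
The lower bound and its sharpness are the subject of Section~\ref{sec:compare}, and Section~\ref{sec:concl} closes with open questions.

\section{The Univariate Case}\label{sec:uni}
Let $X$ be a centred, non-constant random variable and $G(x)=\E|x-X|$.
We index confidence levels by $\alpha\in(-1,1)$, the usual level being $(1+\alpha)/2$.
Then $x$ is a quantile at $\alpha$ if $\alpha$ belongs to the subdifferential $\partial G(x)$, and it is the expectile at $\alpha$ if $G(x)\alpha=x$.
The two agree at all levels when $GG'=x$, that is, when $G(x)=\sqrt{c^2+x^2}$.
The corresponding density $G''/2=\frac12c^2(c^2+x^2)^{-3/2}$ is Koenker's.

\section{Geometric Risk Measures}\label{sec:geo}
From now on $d\ge2$ and $N=d+1$.
We write $|\cdot|$ for the Euclidean norm, $B$ for the open unit ball, and $C$ for positive finite constants whose value may change.
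Our standing condition is
\begin{itemize}
\item[(C1)] $\E|X|<\infty$, and the distribution of $X$ is not concentrated on a line.
\end{itemize}

\subsection{First-Order Conditions}
For $\alpha\in B$ put $\Phi_\alpha(t)=\frac12(|t|+\ip{\alpha}{t})$ and $\Lambda_\alpha(t)=|t|\Phi_\alpha(t)$.
Geometric VaR and the geometric expectile are
\[
\VaR_\alpha(X)=\argmin_{x\in\R^d}\E[\Phi_\alpha(X-x)],\qquad
e_\alpha(X)=\argmin_{x\in\R^d}\E[\Lambda_\alpha(X-x)-\Lambda_\alpha(X)].
\]
Subtracting $\Lambda_\alpha(X)$ is the usual way to dispense with second moments, see \cite{KP22}, and does not move the minimizer when they exist.
Both measures are equivariant under translations and positive scalings, so in proofs we take $\E X=0$.

\begin{Definition}[Conservativeness]
For $\alpha\ne0$, geometric VaR is strictly more conservative than the geometric expectile at $\alpha$ if $\ip{\alpha}{\VaR_\alpha(X)}>\ip{\alpha}{e_\alpha(X)}$.
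The expectile is strictly more conservative if the opposite strict inequality holds.
\end{Definition}
For $\alpha$ on the first axis this is the comparison of first components made by \cite{HHM18}.

With $T=x-X$, and with quotients by $|T|$ set to zero when $T=0$, define
\begin{align*}
G(x)&=\E|T|, & R(x)&=\E\big[T/|T|\big],\\
V(x)&=\E\big[|T|T+|X|X\big], & M(x)&=DV(x)=\E\big[|T|I+TT^\top/|T|\big].
\end{align*}
The symmetric matrix $M$ is Lipschitz in $x$, with $GI\le M\le2GI$ and $\tr M=NG$.
Under (C1) the function $G$ is strictly convex and $1$-Lipschitz, so $R(x)\in\partial G(x)\subset B$.
For centred $X$ the two objective functions are $\frac12(G(x)-\ip{\alpha}{x})$ and $\frac12(|x|^2-\ip{\alpha}{V(x)})$.
The second is strictly convex by \citet[Theorem~4.3]{HHM18}.
Both are coercive, since $G(x)\ge|x|$ and $|V(x)|\le|x|^2+2|x|\E|X|$.
The minimizers therefore exist, are unique, and are characterized by
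\begin{equation}\label{eq:foc}
x=\VaR_\alpha(X)\iff\alpha\in\partial G(x),\qquad
x=e_\alpha(X)\iff M(x)\alpha=2x.
\end{equation}
We also note that, for centred $X$ satisfying (C1) and every unit vector $u$,
\begin{equation}\label{eq:square}
u^\top M(x)u-2\ip{u}{x}=\E\Big[\frac{(|T|-\ip{u}{T})^2}{|T|}\Big]>0.
\end{equation}

\subsection{Spherical Distributions}
Let $X$ satisfy (C1) and have an orthogonally invariant distribution.
For $r>0$ and $|u|=1$ we can write $G(ru)=F(r^2)$ and $V(ru)=v(r)u$, where $v(0)=0$.
There are no atoms away from the origin, so $G$ is continuously differentiable there.
Put
\[
m=\frac{d}{dr}F(r^2),\qquad p=\frac{v}{r^2},\qquad w=\frac{v'}{r},\qquad b=w-p.
\]
Since $M(ru)u=v'(r)u$, the conditions \eqref{eq:foc} become
\begin{equation}\label{eq:ranks}
ru=\VaR_{m(r)u}(X)=e_{2u/w(r)}(X).
\end{equation}
The function $m$ increases continuously and strictly, with limit one.

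Throughout, a dot denotes $r\,d/dr$.
Let $\gamma<\gamma'$ be the roots of
\[
x^2-\big(\tfrac32N+1\big)x+2N.
\]
Then $\gamma=\gamma_d$.
The polynomial is positive at $4/3$ and non-positive at $3/2$, so $4/3<\gamma\le3/2$ and $\gamma'=2N/\gamma\ge4$.
These roots enter through the following identity.

\begin{Lemma}[Radial equations]\label{lem:radial}
We have $NF(r^2)=r(w+(N-2)p)$ and
\begin{equation}\label{eq:pb}
\dot p=b-p,\qquad \dot b=N(m-b).
\end{equation}
For any functions satisfying \eqref{eq:pb} and $w=p+b$, the quantities $\xi=p-1$ and $Y=\dot\xi+\gamma'\xi$ obey
\begin{equation}\label{eq:Y}
\dot Y+\gamma Y=N\big(\tfrac12w+m-2\big).
\end{equation}
\end{Lemma}
\begin{proof}
The identity $\tr M=NG$ reads $v'+(d-1)v/r=NF(r^2)$, which is the first claim.
The equation for $\dot p$ follows from the definitions.
Differentiating $NF(r^2)=r(b+(N-1)p)$ then gives $Nm=Nb+\dot b$.
Finally, \eqref{eq:pb} yields $w=2+2\xi+\dot\xi$ and $m=1+\xi+\dot\xi+(\dot\xi+\ddot\xi)/N$.
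Both sides of \eqref{eq:Y} thus equal $\ddot\xi+(\frac32N+1)\dot\xi+2N\xi$.
\end{proof}

Integrating the first identity shows that $F$ determines the other functions.
With $s=r^2$ and
\begin{equation}\label{eq:UW}
U(s)=N\int_0^1t^{d-1}F(t^2s)\,dt,\qquad W=NF-(d-1)U=U+2sU',
\end{equation}
we have
\begin{equation}\label{eq:vars}
p=U/r,\qquad w=W/r,\qquad b=2rU',\qquad m=2rF'.
\end{equation}

\section{Multivariate Koenker Distributions}\label{sec:koenker}
In view of \eqref{eq:ranks} we look for a spherical distribution with $mw=2$, that is, $WF'=1$.
Section~\ref{sec:ode} solves this equation without reference to a random vector.
Section~\ref{sec:mono} provides a positivity result, and Section~\ref{sec:exun} uses it to show that the solution belongs to a distribution.

\subsection{Properties of the Radial Solution}\label{sec:ode}
Let $\Omega=\mathbb{C}\setminus(-\infty,0]$, so that $s=r^2\in\Omega$ corresponds to $\re r>0$.

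\begin{Lemma}[The radial solution]\label{lem:ode}
There is a unique continuous $F$ on $[0,\infty)$ with $F(0)=1$ and $WF'=1$ on $(0,\infty)$, where $W$ is given by \eqref{eq:UW}.
It extends holomorphically to $\Omega$ and to a neighbourhood of zero.
The functions \eqref{eq:vars} satisfy $\re p>0$ and $\re w>0$ for $\re r>0$.
For real $r>0$ we have $0<m<1$, and as $r\to\infty$,
\[
1-m(r)\sim Cr^{-\gamma},\qquad b(r)\to1,\qquad F(r^2)-r\to0.
\]
\end{Lemma}
\begin{proof}
The linear map $F\mapsto W$ sends $1$ to $N/d$, and its norm is at most $2N$ for the supremum norm on a disc $|s|\le\epsilon$ or on $[0,\epsilon]$.
For small $\epsilon$, the map $F\mapsto1+\int_0^sdt/W(t)$ is therefore a contraction on a fixed small ball around $1$, both among holomorphic functions on the disc and among continuous functions on the interval.
This gives a local holomorphic solution and local uniqueness.
The numbers $U(0)=W(0)=N/d$, $F'(0)=d/N$ and $U'(0)=NF'(0)/(N+1)$ are positive.

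Away from zero, the relations \eqref{eq:UW}, \eqref{eq:vars} and $WF'=1$ amount to \eqref{eq:pb} with $m=2/w$, or
\begin{equation}\label{eq:pw}
\dot p=w-2p,\qquad \dot w=\frac{2N}{w}-(N-1)w+(N-2)p.
\end{equation}
We follow this autonomous system along a ray in $\re r>0$, with time $\log|r|$.
Initially $\re p$ and $\re w$ are positive.
As long as this is so, $\re\dot p\ge-2\re p$ and $\re\dot w\ge-(N-1)\re w$.
Hence they stay positive and $1/w$ is bounded on bounded time intervals, so the solution exists on the whole ray.
It is holomorphic in $r$ because the flow depends holomorphically on its initial value.
We extend $F$ by $NF(r^2)=r(w+(N-2)p)$.

For real $r$, the functions $\xi=p-1$ and $\omega=w-2$ are positive near zero and satisfy
\[
\dot\xi=\omega-2\xi,\qquad \dot\omega=(N-2)\xi-(N-1+N/w)\,\omega.
\]
They therefore stay positive, so $m<1$.
The dot derivative of $\omega+(N-2)\xi$ is at most $-(\omega+(N-2)\xi)$, whence $\omega=O(1/r)$.
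Now $Y=\omega+(\gamma'-2)\xi\ge\omega$, and \eqref{eq:Y} gives
\[
0\le\dot Y+\gamma Y=\frac{N\omega^2}{2w}\le\frac N4\,\omega Y.
\]
Thus $r^\gamma Y$ increases to a finite limit $c>0$.
Integrating $\dot\xi+\gamma'\xi=Y$ yields $r^\gamma\xi\to c/(\gamma'-\gamma)$, and then $r^\gamma\omega\to c(2-\gamma)/(\gamma'-\gamma)>0$.
The claims follow from $1-m=\omega/w$, $b=1+\omega-\xi$ and $F(r^2)-r=r(\omega+(N-2)\xi)/N$.
\end{proof}

For this solution we introduce three functions of $s$,
\[
\zeta=\frac N4m^2,\qquad \chi=\zeta-\frac{N-2}{4}mb,\qquad \sigma=\zeta+\chi.
\]
They are holomorphic on $\Omega$ and near zero, where they vanish.
From \eqref{eq:pb} and $m=2/w$ we obtain
\begin{equation}\label{eq:zc}
\dot m=m(1-2\chi),\qquad \dot\zeta=2\zeta(1-2\chi),\qquad \dot\chi=\zeta(3-2\chi)-\chi(d+2\chi).
\end{equation}
As the dot equals $2s\,d/ds$, the first and last equations can be written as
\begin{equation}\label{eq:linear}
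\chi=-\frac{sF''}{F'},\qquad s\chi'+\Big(\frac{d+3}{2}+\sigma\Big)\chi=\frac32\,\sigma.
\end{equation}
Also $\chi(s)\to1/2$ as $s\to+\infty$.
The reason for singling out $\sigma$ is that it preserves the upper half-plane in every dimension.

\begin{Lemma}[Representation of $\sigma$]\label{lem:pick}
There is a finite positive measure $\rho$ on $(0,\infty)$ such that
\begin{equation}\label{eq:rho}
\sigma(s)=\int\frac{s}{s+t}\,\rho(dt),\qquad s\in\Omega.
\end{equation}
\end{Lemma}
\begin{proof}
Fix a ray with $0<\arg r<\pi/2$.
Write $m=m_1+im_2$, $b=b_1+ib_2$, $P=-\im p$ and $Q=-\im w=P-b_2$.
These six real functions are positive near zero.
By \eqref{eq:pw},
\[
\dot P=Q-2P,\qquad \dot Q=(N-2)P-\big(N-1+2N/|w|^2\big)Q,
\]
so $P$ and $Q$ stay positive.
Hence $m_1,m_2>0$, and $\dot b=N(m-b)$ gives $b_1,b_2>0$ on the whole ray.
Moreover $\dot P=-P-b_2<0$.

We first show that, at any point of the ray,
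\begin{equation}\label{eq:key}
m_2\le P/4\quad\Longrightarrow\quad D:=1+m_1^2-m_2^2-\tfrac12m_2b_2\ge0.
\end{equation}
If $P<2\sqrt2$, then $m_2<1/\sqrt2$.
Using $b_2=P-2m_2/|m|^2$ we get
\[
D=1-2m_2^2-\frac{Pm_2}{2}+|m|^2+\frac{m_2^2}{|m|^2}\ge1-2m_2^2+\Big(2-\frac P2\Big)m_2>0.
\]
If $P\ge2\sqrt2$, write its value at the given point as $\beta+2/\beta$ with $0<\beta\le\sqrt2$.
At any earlier point where $b_2=\beta$ we would have $Q>2/\beta$, hence $m_2\le2/Q<\beta$ and $\dot b_2<0$.
Since $b_2$ starts from zero, it follows that $b_2\le\beta$ at the given point, and then also $m_2\le2/Q\le\beta$.
For $\beta^2\le2/3$ this gives $m_2^2+\frac12m_2b_2\le\frac32\beta^2\le1$.
For $2/3\le\beta^2\le2$ we use $m_2\le P/4$ instead:
\[
m_2^2+\tfrac12m_2b_2\le\frac{P^2}{16}+\frac{P\beta}{8}=\frac{3\beta^2+8+4/\beta^2}{16}\le1.
\]
This proves \eqref{eq:key}.

We have $\sigma'(0)=NF'(0)^2\big(2-\frac{N-2}{N+1}\big)>0$, so $\im\sigma>0$ at the start of the ray.
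Suppose that $\im\sigma$ has a first zero.
Since $mb=2-mp$, at that point
\[
0=4\im\sigma=4Nm_1m_2+(N-2)(m_2\re p-m_1P),
\]
which forces $m_2\le P/4$.
By \eqref{eq:zc}, $\dot\sigma=(N+4-2\sigma)\zeta+4\zeta^2-d\sigma-2\sigma^2$.
As $\sigma$ is real at the point considered and $\re(mb)\ge-m_2b_2$,
\[
\im\dot\sigma=\Big(N+4+N\re(m^2)+\frac{N-2}{2}\re(mb)\Big)\im\zeta\ge(4+ND)\im\zeta>0.
\]
This is impossible at a first zero.

Thus $\sigma$ maps the upper half-plane into itself.
It is real on $(0,\infty)$, hence non-decreasing there, with $\sigma(0)=0$.
Such a function has the form $cs+\int s(s+t)^{-1}\rho(dt)$ with $c\ge0$ and $\rho\ge0$, see \citet[Theorem~6.2]{SSV12}.
By Lemma~\ref{lem:ode} it is bounded on $(0,\infty)$, so $c=0$ and $\rho$ is finite.
\end{proof}

\subsection{Multiple Monotonicity}\label{sec:mono}
For $\nu>0$ let $\K_\nu$ be the class of functions $z\mapsto\E(1-zS)_+^\nu$ on $(0,\infty)$, where $S$ is a random variable with values in $[0,\infty]$.
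It is closed under dilations and mixtures, and by weak compactness under pointwise limits.
If $\nu'>\nu$ and $A$ has the $\mathrm{Beta}(\nu+1,\nu'-\nu)$ distribution, then $(1-z)_+^{\nu'}=\E(1-z/A)_+^\nu$.
Hence $\K_{\nu'}\subset\K_\nu$.

For an integer $j\ge2$, the theorem of \cite{Wil56} says that $k\in\K_{j-1}$ if and only if $k\le1$ and $(-1)^ik^{(i)}$ is non-negative, non-increasing and convex for $0\le i\le j-2$.
By the Leibniz rule, $\K_{j-1}$ is therefore closed under products.

The next lemma turns the constant in \eqref{eq:linear} into an order of monotonicity.
The extremal-point argument in its proof is of the type used for differential subordinations by \cite{MM00}.

\begin{Lemma}[Order of monotonicity]\label{lem:mono}
Let $a\ge2$, $j=\lfloor a\rfloor+1$, and let $\sigma$ have the form \eqref{eq:rho} with $\rho$ finite and positive.
Let $y$ be holomorphic on $\Omega$ and near zero, real on $(0,\infty)$, and satisfy $y(0)=0$ and $sy'+(a+\sigma)y=\sigma$.
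Then
\[
\frac{y(s)}{s}=\int_0^\infty e^{-sz}\ell(z)\,dz,\qquad s>0,
\]
for a smooth function $\ell$ with $(-1)^i\ell^{(i)}\ge0$ for $0\le i\le j$.
\end{Lemma}
\begin{proof}
The function $g=1-y$ solves $sg'+(a+\sigma)g=a$ and is bounded near zero, so
\[
g(s)=a\int_0^1\lambda^{a-1}\exp\Big(\int\log\frac{\lambda s+t}{s+t}\,\rho(dt)\Big)d\lambda.
\]
In the sector $|\arg s|\le3\pi/4$ we have $|\lambda s+t|\le|s|+t\le C|s+t|$.
There $g$ is bounded and $|y(s)/s|\le C/(1+|s|)$.
Let $L$ be the ray $\arg s=3\pi/4$, oriented away from zero, and set
\[
\ell(z)=\frac1\pi\im\int_Le^{zs}\,\frac{y(s)}{s}\,ds.
\]
Fubini's theorem and Cauchy's formula on the sector show that $\ell$ has Laplace transform $y(s)/s$.
The function $\ell$ is smooth, and it tends to zero at infinity together with all its derivatives.
It thus suffices to prove the sign condition for $i=j$.
Since $\int_Le^{zs}(-s)^{j-1}ds$ is real,
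\begin{equation}\label{eq:ellj}
(-1)^j\ell^{(j)}(z)=\frac1\pi\im\int_Le^{zs}(-s)^{j-1}g(s)\,ds.
\end{equation}

Fix $z>0$.
For $\im s>0$ put
\[
\kappa(s)=\frac{a+1-j+\sigma(s)}{s},\qquad
J(s)=\int_0^\infty\exp\Big(-zx+\int_0^x\kappa(s-x')\,dx'\Big)dx.
\]
Because $j\le a+1$, we have $\kappa(s)=\int(s+t)^{-1}\tilde\rho(dt)$ for a positive measure $\tilde\rho$ on $[0,\infty)$ of finite mass $K$.
In particular $\im\kappa\le0$.
The integrand defining $J$ has modulus at most $e^{-zx}(1+x/\im s)^K$.
On each half-plane $\im s\ge\epsilon>0$, the function $J$ is therefore holomorphic and bounded, and by dominated convergence it tends to $1/z$ at infinity.
Differentiating under the integral and integrating by parts gives
\begin{equation}\label{eq:J}
J'=1-(z-\kappa)J.
\end{equation}

We claim that $\im J\le0$.
Otherwise $\im J$ has a positive maximum over some closed half-plane $\im s\ge\epsilon$.
At a maximum point its horizontal derivative $\im J'$ vanishes and its vertical derivative $\re J'$ is non-positive.
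By \eqref{eq:J}, $(z-\kappa)J$ is then a positive real number.
As $\im(z-\kappa)\ge0$, this gives $\im J\le0$ at that point, a contradiction.
The Nevanlinna representation of $-J$ now yields $|J(s)|\le C(1+|s|^2)/\im s$.

The differential equations for $g$ and $J$ imply
\[
\frac{d}{ds}\big[e^{zs}(-s)^{j-1}gJ\big]=e^{zs}(-s)^{j-1}g-a\,e^{zs}(-s)^{j-2}J.
\]
Since $j\ge3$, the bracket vanishes at both ends of $L$.
Hence
\begin{align*}
\int_Le^{zs}(-s)^{j-1}g(s)\,ds
&=a\lim_{\epsilon\downarrow0}\int_Le^{zs}(-s)^{j-2}J(s+i\epsilon)\,ds\\
&=-a\lim_{\epsilon\downarrow0}\int_0^\infty e^{-zt}t^{j-2}J(-t+i\epsilon)\,dt.
\end{align*}
The first line uses dominated convergence.
In the second, $L$ has been rotated to the negative axis, which is allowed because $J(\cdot+i\epsilon)$ is bounded.
The last expression has non-negative imaginary part, so \eqref{eq:ellj} is non-negative.
\end{proof}

\subsection{Existence and Uniqueness}\label{sec:exun}
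We can now show that the radial solution comes from a probability distribution.
The recursion \eqref{eq:rec} below is modelled on the stick-breaking construction of Dirichlet processes, see \cite{Set94}.

\begin{Theorem}[Existence]\label{thm:exist}
Let $d\ge2$ and let $Z$ be standard normal in $\R^d$.
There is a random variable $S$ with values in $(0,\infty)$, independent of $Z$, such that $X_*=\sqrt{S/2}\,Z$ satisfies $\E|X_*|=1$ and
\[
e_\alpha(X_*)=\VaR_\alpha(X_*)\qquad\text{for all }\alpha\in B.
\]
Moreover, $\Prob[|X_*|>t]\sim Ct^{-\gamma_d}$ as $t\to\infty$ for some $C\in(0,\infty)$.
\end{Theorem}
\begin{proof}
Let $F$ be as in Lemma~\ref{lem:ode}.
By \eqref{eq:linear} and Lemma~\ref{lem:pick}, we may apply Lemma~\ref{lem:mono} to $y=2\chi/3$ and $a=(d+3)/2$.
After multiplying $\ell$ by three we have
\[
\frac{\chi(s)}{s}=\frac12\int_0^\infty e^{-sz}\ell(z)\,dz.
\]
Here $\ell(0+)=2\chi(\infty)=1$, so $\ell\in\K_{\lfloor a\rfloor}$.
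Define $k_0=1$ and
\begin{equation}\label{eq:rec}
k_{n+1}(z)=\frac12\int_0^1\lambda^{-1/2}k_n(\lambda z)\,\ell((1-\lambda)z)\,d\lambda.
\end{equation}
Every $k_n$ lies in $\K_{\lfloor a\rfloor}$.
As $0\le\ell\le1$, the sequence decreases to some $k\in\K_{\lfloor a\rfloor}\subset\K_{(d-1)/2}$.

Put $f_n(s)=\pi^{-1/2}\int_0^\infty e^{-sz}z^{-1/2}k_n(z)\,dz$.
Then $f_0(s)=s^{-1/2}$, and the convolution theorem turns \eqref{eq:rec} into
\[
f_{n+1}(s)=\int_s^\infty f_n(t)\,\frac{\chi(t)}{t}\,dt.
\]
By \eqref{eq:linear}, the function $f=2F'=m/\sqrt s$ is a fixed point of this recursion, and $f\le f_0$.
Therefore $f\le\lim f_n\le f_0$.
The limit solves the same first-order linear differential equation as $f$, so it is a multiple of $f$.
Since $f/f_0\to1$ at infinity, it equals $f$.
We have shown that
\begin{equation}\label{eq:mix}
2F'(s)=\frac1{\sqrt\pi}\int_0^\infty e^{-sz}z^{-1/2}k(z)\,dz,\qquad k(z)=\E(1-zS)_+^{(d-1)/2},
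\end{equation}
for some $S$ with values in $[0,\infty]$.
Letting $s\to\infty$ and $s\to0$ gives $\Prob[S<\infty]=m(\infty)=1$ and $\Prob[S=0]=m(0+)=0$.

Take $Z$ independent of $S$, and let $F_S(|x|^2)=\E[\,|x-X_*|\mid S]$.
From the identity $|t|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda|t|^2})\lambda^{-3/2}d\lambda$ we obtain
\[
F_S(s)=\frac1{2\sqrt\pi}\int_0^\infty\Big(1-(1+\lambda S)^{-d/2}e^{-\lambda s/(1+\lambda S)}\Big)\lambda^{-3/2}\,d\lambda.
\]
Differentiating and substituting $z=\lambda/(1+\lambda S)$ gives
\[
2F_S'(s)=\frac1{\sqrt\pi}\int_0^\infty e^{-sz}z^{-1/2}(1-zS)_+^{(d-1)/2}\,dz,
\]
so $\E F_S'=F'$.
For fixed $S$ we have $2rF_S'(r^2)\le1$ and $r\le F_S(r^2)\le\sqrt{r^2+dS/2}$.
Tonelli's theorem and Lemma~\ref{lem:ode} therefore give, for $r\ge0$ and $|u|=1$,
\[
\E|ru-X_*|-r=\E\int_r^\infty\big(1-2tF_S'(t^2)\big)dt=\int_r^\infty(1-m(t))\,dt=F(r^2)-r.
\]
Thus $\E|X_*|=1$, the vector $X_*$ satisfies (C1), and its radial functions are those of Lemma~\ref{lem:ode}.
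As $m=2/w$ maps $(0,\infty)$ onto $(0,1)$, equation \eqref{eq:ranks} shows that the two measures agree for $\alpha\neq0$.
For $\alpha=0$ both vanish.

For the tail we use Karamata's Tauberian theorem and the monotone density theorem, see \citet[Section~1.7]{BGT87}.
By \eqref{eq:mix} and Lemma~\ref{lem:ode},
\[
\int_0^\infty e^{-sz}z^{-1/2}(1-k(z))\,dz\sim Cs^{-(1+\gamma)/2},\qquad s\to\infty.
\]
Hence $\int_0^x(1-k(t^2))\,dt\sim Cx^{1+\gamma}$ as $x\downarrow0$, and $1-k(z)\sim Cz^{\gamma/2}$ as $z\downarrow0$.
If $\Gamma$ has the gamma distribution with shape $(d+1)/2$, then $e^{-x}=\E(1-x/\Gamma)_+^{(d-1)/2}$ for $x\ge0$.
By dominated convergence,
\[
1-\E e^{-\lambda S}=\E[1-k(\lambda/\Gamma)]\sim C\lambda^{\gamma/2},\qquad\lambda\downarrow0.
\]
Since $0<\gamma/2<1$, this is equivalent to $\Prob[S>t]\sim Ct^{-\gamma/2}$ \citep[Corollary~8.1.7]{BGT87}.
Conditioning on $Z$ and using dominated convergence once more gives the tail of $|X_*|$.
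\end{proof}

We call the law of $X_*$ the \emph{$d$-dimensional Koenker distribution}.
Although we searched for it among spherical distributions, there are no other solutions.

\begin{Theorem}[Uniqueness]\label{thm:unique}
Let $X$ satisfy {\rm(C1)}.
Then $e_\alpha(X)=\VaR_\alpha(X)$ for all $\alpha\in B$ if and only if $X$ has the distribution of $\mu+cX_*$ for some $\mu\in\R^d$ and $c>0$.
\end{Theorem}
\begin{proof}
Sufficiency follows from equivariance.
For necessity we may assume $\E X=0$ and $\E|X|=1$.
Put $\alpha(x)=2M(x)^{-1}x$.
If $x\ne0$ and $u=\alpha(x)/|\alpha(x)|$, then $|\alpha(x)|\,u^\top M(x)u=2\ip{u}{x}$, so \eqref{eq:square} gives $\alpha(x)\in B$.
By \eqref{eq:foc} and the hypothesis, $\alpha(\cdot)$ is a continuous selection of $\partial G$.
Hence $G$ is continuously differentiable, $X$ has no atoms, and
\begin{equation}\label{eq:pde}
M\nabla G=2x.
\end{equation}
As $DV=M$ is symmetric, in the sense of distributions
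\[
\Delta V=\nabla\operatorname{div}V=N\nabla G=2N(DV)^{-1}x.
\]
The matrix $DV$ is Lipschitz and positive definite, so Schauder estimates show that $V$ is smooth.
Smooth solutions of analytic elliptic systems are analytic \citep{Mor58}.
Thus $V$ and $G$ are real analytic on $\R^d$.

Let $H$ be the Hessian of $G$.
Differentiating \eqref{eq:pde} gives
\begin{equation}\label{eq:MH}
MH=2I-\sum_i\alpha_i\,\partial_iM.
\end{equation}
The right side is symmetric, so $M$ and $H$ commute.
The kernel $|t|I+tt^\top/|t|$ is homogeneous of degree one, and its first derivatives are bounded and continuous away from zero.
At $x=ru$, dominated convergence therefore gives, as $r\to\infty$ and uniformly in $|u|=1$,
\[
\alpha=u+o(1),\qquad M=r\big(I+uu^\top+o(1)\big),\qquad\sum_i\alpha_i\,\partial_iM=I+uu^\top+o(1).
\]
By \eqref{eq:MH}, it follows that $H=r^{-1}(I-uu^\top+o(1))$.

Use blocks with respect to $\R u\oplus u^\perp$, and let $\tau$ be the component of $\alpha(ru)$ in $u^\perp$.
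Then $\partial_r\tau=H_{21}$.
The tangential part of \eqref{eq:pde} and the lower left block of $MH=HM$ read
\[
\ip{\alpha}{u}M_{21}=-M_{22}\tau,\qquad (M_{11}I-M_{22})H_{21}=-(H_{22}-H_{11}I)M_{21}.
\]
Inserting the expansions of the diagonal blocks yields
\[
\partial_r\tau=r^{-1}(I+o(1))\,\tau.
\]
So there is an $r_0$, independent of $u$, beyond which $|\tau|$ is non-decreasing in $r$.
Since $\tau\to0$, it vanishes for $r\ge r_0$.
Hence $G$ is constant on all large spheres about the origin, and by analyticity it is orthogonally invariant on $\R^d$.

The map $R=\nabla G$ determines the distribution of $X$ \citep[Theorem~2.5]{Kol97}, so $X$ is spherical.
Now \eqref{eq:pde} reads $WF'=1$, and $F(0)=1$.
By Lemma~\ref{lem:ode}, $X$ and $X_*$ have the same function $G$, and therefore the same distribution.
\end{proof}

\section{Comparison of the Two Risk Measures}\label{sec:compare}
We now show that the tail of $X_*$ marks the point at which the ordering observed by \cite{HHM18} can be reversed at all indices.

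\subsection{A Lower Bound on the Tail}
For centred $X$ satisfying (C1), $r>0$ and $|u|=1$, define
\[
\delta(r,u)=\frac{u^\top M(ru)u}{2r}-1=\frac12\,\E\,\psi_u(X/r),\qquad
\psi_u(z)=\frac{(|u-z|-\ip{u}{u-z})^2}{|u-z|},
\]
where the second equality is \eqref{eq:square}.
This quantity controls the index of an expectile.

\begin{Lemma}[Properties of $\delta$]\label{lem:delta}
The function $\delta$ is positive and non-increasing in $r$, and
\begin{equation}\label{eq:lip}
|\delta(r',u')-\delta(r,u)|\le C\big(|1/r'-1/r|+|u'-u|/r\big).
\end{equation}
If $e_\alpha(X)=ru$, then $1-|\alpha|\le\delta(r,u)$.
\end{Lemma}
\begin{proof}
With $T=ru-X$ and $c=\ip{u}{T}/|T|$, the $r$-derivative of $(|T|-\ip{u}{T})^2/|T|$ is $3c-c^3-2\le0$.
So $r\delta(r,u)$ is positive and non-increasing.
The functions $\psi_u$ are uniformly Lipschitz, and $\psi_{u'}(z)=\psi_u(Oz)$ for a rotation $O$ with $Ou'=u$ and $\|O-I\|=|u'-u|$.
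This proves \eqref{eq:lip}.
Finally, \eqref{eq:foc} and the Cauchy--Schwarz inequality give
\[
|\alpha|\ge\ip{\alpha}{u}=2r\,u^\top M(ru)^{-1}u\ge\frac{2r}{u^\top M(ru)u}=\frac1{1+\delta(r,u)}\ge1-\delta(r,u).\qedhere
\]
\end{proof}

\begin{Theorem}[Lower bound]\label{thm:lower}
Let $X$ satisfy {\rm(C1)} and $\Prob[|X|>t]=o(t^{-\gamma_d})$.
Then there are $\alpha\in B$ with $|\alpha|$ arbitrarily close to one such that
\begin{equation}\label{eq:strict}
\Big\langle\frac{\alpha}{|\alpha|},\VaR_\alpha(X)-\E X\Big\rangle>|e_\alpha(X)-\E X|.
\end{equation}
At these indices geometric VaR is strictly more conservative than the expectile, and it is strictly farther from the mean.
\end{Theorem}
\begin{proof}
Let $\E X=0$.
Since $1<\gamma<2$, the tail condition gives
\[
\varepsilon(r):=\E\min\big(|X|/r,\,|X|^2/r^2\big)=o(r^{-\gamma}).
\]
As functions of $z=X/r$, the integrands defining $R(ru)$, $M(ru)/r$ and $V(ru)/r^2$ differ from their first-order Taylor polynomials at zero by at most $C\min(|z|,|z|^2)$.
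The linear terms have mean zero.
Hence, uniformly in $|u|=1$,
\begin{equation}\label{eq:taylor}
R(ru)=u+O(\varepsilon(r)),\quad \frac{M(ru)}{r}=I+uu^\top+O(\varepsilon(r)),\quad \frac{V(ru)}{r^2}=u+O(\varepsilon(r)).
\end{equation}

Suppose that \eqref{eq:strict} fails whenever $|\alpha|$ is close enough to one.
For large $r$ put $\alpha=R(ru)$, so that $\VaR_\alpha(X)=ru$, and write $e_\alpha(X)=r'u'$ with $r'>0$ and $|u'|=1$.
By \eqref{eq:taylor}, $|\alpha|\to1$ and $|\alpha|=\ip{\alpha}{u}+O(r^{-2\gamma})$.
The failure of \eqref{eq:strict} thus gives $r'\ge r(1-Cr^{-2\gamma})$.
Applying \eqref{eq:taylor} at $r'u'$, we find
\[
\alpha=2r'M(r'u')^{-1}u'=u'+O(r^{-\gamma}),
\]
so $|u'-u|\le Cr^{-\gamma}$.
Lemma~\ref{lem:delta} now yields
\[
1-|\alpha|\le\delta(r',u')\le\delta(\min(r,r'),u')\le\delta(r,u)+Cr^{-1-\gamma}.
\]
As $2\gamma>1+\gamma$, we conclude that, for all large $r$ and all $u$,
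\begin{equation}\label{eq:pointwise}
1-\ip{R(ru)}{u}\le\delta(r,u)+Cr^{-1-\gamma}.
\end{equation}

Let $m,w,v,\xi,Y$ be the radial functions of the spherical vector $OX$, where $O$ is a Haar distributed orthogonal matrix independent of $X$.
Averaging \eqref{eq:pointwise} over $u$ gives $1-m\le w/2-1+Cr^{-1-\gamma}$.
By \eqref{eq:Y},
\[
\dot Y+\gamma Y\ge-Cr^{-1-\gamma}.
\]
By \eqref{eq:taylor}, both $\xi$ and $\dot\xi=w-2p$ are $o(r^{-\gamma})$, so $r^\gamma Y\to0$.
Integrating the inequality for $r^\gamma Y$ from $r$ to infinity gives $Y\le Cr^{-1-\gamma}$.
Since $Y=\dot\xi+\gamma'\xi$ and $\gamma'>1+\gamma$, a second integration, now from a fixed radius to $r$, gives
\[
\xi\le Cr^{-1-\gamma}.
\]
On the other hand, $r^2\xi=v-r^2$ vanishes at zero, and its derivative $r(w-2)$ is positive by \eqref{eq:square}.
Hence $\xi\ge cr^{-2}$ for $r\ge1$ and some $c>0$.
This contradicts $\gamma>1$.
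\end{proof}

Theorem~\ref{thm:lower} provides a sequence of indices only.
Under the second moment condition of \cite{HHM18}, Lemma~\ref{lem:delta} and a known expansion of geometric VaR give all sufficiently extreme indices in each direction.

\begin{Proposition}[Finite variance]
Let $X$ satisfy {\rm(C1)}, have no atoms and have a finite covariance matrix $\Sigma$.
For each unit vector $u$, inequality \eqref{eq:strict} holds at $\alpha=\theta u$ for all $\theta<1$ close enough to one.
\end{Proposition}
\begin{proof}
Let $\E X=0$.
\cite{GS17} show that, as $\theta\uparrow1$, the direction of $\VaR_{\theta u}(X)$ tends to $u$ and
\[
(1-\theta)|\VaR_{\theta u}(X)|^2\to\tfrac12(\tr\Sigma-u^\top\Sigma u)>0.
\]
We have $\psi_{u'}(z)\le C\min(|z|,|z|^4)$ for all unit vectors $u'$.
Dominated convergence therefore gives $r^2\sup_{u'}\delta(r,u')\to0$ as $r\to\infty$.
By Lemma~\ref{lem:delta}, $(1-\theta)|e_{\theta u}(X)|^2\to0$.
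\end{proof}

\subsection{Sharpness}
The vector $X_*$ already shows that $o(t^{-\gamma_d})$ cannot be replaced by $O(t^{-\gamma_d})$ in Theorem~\ref{thm:lower}.
Mixing two of its scales turns equality into a strict reversal.

\begin{Theorem}[Reversal at every index]\label{thm:reverse}
Let $A$ be uniform on $\{1,2\}$ and independent of $X_*$, and put $X=AX_*$.
Then $\Prob[|X|>t]\sim Ct^{-\gamma_d}$, and the geometric expectile of $X$ is strictly more conservative than its geometric VaR at every $\alpha\in B\setminus\{0\}$.
\end{Theorem}
\begin{proof}
The tail follows from Theorem~\ref{thm:exist}.
Let $m$ be the radial function of $X_*$.
The radial functions depend linearly on the distribution, so those of $X$ are
\[
\tilde m(r)=\E[m(r/A)],\qquad\tilde w(r)=\E[2/m(r/A)].
\]
Both $\tilde m$ and $2/\tilde w$ increase continuously and strictly from zero to one.
They are the arithmetic and the harmonic mean of the distinct numbers $m(r)$ and $m(r/2)$, so $2/\tilde w<\tilde m$.
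Each value in $(0,1)$ is therefore reached by $2/\tilde w$ at a strictly larger radius than by $\tilde m$.
The claim follows from \eqref{eq:ranks}.
\end{proof}

\begin{Corollary}[Critical moment]
Let $d\ge2$ and $q\ge1$.
There is a random vector satisfying {\rm(C1)} and $\E|X|^q<\infty$ whose geometric expectile is strictly more conservative than its geometric VaR at every non-zero index if and only if $q<\gamma_d$.
\end{Corollary}
\begin{proof}
For $q<\gamma_d$ use Theorem~\ref{thm:reverse}.
For $q\ge\gamma_d$ the moment condition implies the tail condition of Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}
Among integrable distributions that are not concentrated on a line, geometric expectiles and geometric VaR coincide for exactly one location-scale family in each dimension $d\ge2$.
Its tail index $\gamma_d$ is also the exact moment threshold below which expectiles can be the more conservative measure at all non-zero indices.
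The threshold is less than two, so these examples have infinite variance and are consistent with the numerical findings of \cite{HHM18}.
It decreases with the dimension but stays above $4/3$.

Two questions remain open.
We do not have a closed form for the density of $X_*$, even in the plane, where the tail index is rational.
We also do not know which distributions are possible if the two measures are required to agree only for indices near the unit sphere.

\end{document}
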